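# Continuous-Time Mean-Variance Portfolio Selection with Limited Information Capacity: An Entropy Power Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-variance model of Zhou and Li, with deterministic coefficients and unconstrained positions, for an investor who can absorb only a limited amount of information. The investor chooses both the portfolio and the signals on which it is based. The signals may be nonlinear and non-Gaussian, but after every history the Shannon information they carry over a time interval must not exceed a prescribed deterministic capacity. We prove that the efficient frontier of this joint problem exists. It is the frontier of Zhou and Li with the squared market price of risk replaced by an explicit smaller function, and their theorem is the case of unlimited capacity. The best deterministic schedule for a total information budget is also found in closed form. If the signals arrive with a fixed delay, the frontier is determined, for every horizon, by a scalar integral equation.

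**Key Words.** Continuous time, Mean-variance, Efficient frontier, Information capacity, Entropy power, Linear-quadratic control.

**AMS Classification.** Primary 91G10, Secondary 93E20, 94A17.

## 1. Introduction

The mean-variance theory of Markowitz [18] describes the tradeoff between return and risk by an efficient frontier. Li and Ng [13] computed this frontier in a multiperiod model, and Zhou and Li [27] did so in continuous time by means of stochastic linear-quadratic (LQ) control. For deterministic coefficients, Theorem 6.1 of [27] states that the frontier, if it exists, is

$$\operatorname{Var}x(T)=\frac{\big(Ex(T)-x_0e^{\int_0^Tr(t)dt}\big)^2}{e^{\int_0^T\rho(t)dt}-1},\tag{1.1}$$

where $r$ is the interest rate and $\rho$ is the squared market price of risk. The result has since been extended to random coefficients [15], to no-shorting constraints [14], and to semimartingale markets without and with cone constraints [2], [4]. In all these models the investor knows the current wealth exactly at every instant.

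Restricted information has mostly been studied with the observations fixed in advance. Xiong and Zhou [25] assume that only prices are observed. Schweizer [21] and Mania, Tevzadze, and Toronjadze [17] treat quadratic hedging under a given subfiltration. Zhang and Xu [26] study LQ control with an input delay, and Dolinsky [5] studies exponential utility with delayed information. Lefebvre and Miller [12] treat the Markowitz problem with a delay through Riccati partial differential equations, whose solvability they prove under a restriction on the horizon.

A different question, raised in economics by Sims [22], is what can be achieved when only the *amount* of information is limited and its content may be chosen. Portfolio models of information choice such as [6] and [24] concern signals about expected or future returns. The work closest to ours is on LQ control over communication channels [1], [11], [23]. There the noise is additive, and the error caused by the channel can be treated separately from the control. In portfolio selection this separation fails. All the noise in the wealth is created by the control, so a larger position also produces more uncertainty for the channel to resolve.

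This paper solves the joint problem of choosing signals and portfolio in the market of [27]. Suppose that, whatever has been observed up to time $s$, at most $\Gamma(s,t]$ nats of information about the market can be acquired during $(s,t]$, where $\Gamma$ is a deterministic finite measure. We prove that the efficient frontier exists and is (1.1) with $\rho(t)$ replaced by

$$\frac{\rho(t)}{1+\int_t^T\rho(s)e^{-2\Gamma(t,s]}ds}.\tag{1.2}$$

Unlimited capacity gives back (1.1). We also maximize the resulting slope over all $\Gamma$ of a given total mass, and we determine the frontier when there is a fixed delay as well. To our knowledge, the frontier under a finite capacity has not been obtained before.

Several tools are borrowed. The embedding is that of [13] and [27]. Recursions for conditional entropy power are used for additive noise in [11] and [19]. Transmitting the current estimation error over a Gaussian channel with feedback goes back to [20]; see also [1] and [16]. We compute the information in that channel as in [9], and our construction of the optimal signal adapts the Brownian bridge filtrations of [8]. The new step is to bound the estimation error by a quadratic functional of the portfolio, valid for all signals and attained along the optimal portfolio. This turns the information constraint into a control cost.

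Section 2 formulates the model, and Section 3 reduces it to an auxiliary problem. Section 4 proves the bound on the estimation error. Section 5 solves the auxiliary problem, and Section 6 derives the frontier. Section 7 contains some final remarks.

## 2. Problem Formulation

**Notation.** A prime denotes transposition, $t^+=\max(t,0)$, and $D(\cdot\,\|\,\cdot)$ is relative entropy in nats. All $\sigma$-fields are completed.

The market has a bond and $m$ stocks. Let $u_i(t)$ be the amount of money held in stock $i$, the remaining wealth being held in the bond. As in [27], the wealth satisfies

$$dx(t)=\{r(t)x(t)+B(t)u(t)\}dt+u(t)'\sigma(t)\,dW(t),\qquad x(0)=x_0.\tag{2.1}$$

Here $W$ is an $m$-dimensional Brownian motion, $B$ is the row vector of excess appreciation rates, and $\sigma$ is an $m\times m$ matrix. The functions $r,B,\sigma$ are deterministic, Borel, and bounded, and $\sigma\sigma'\ge\delta I$ for some $\delta>0$. Put

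$$\theta=\sigma^{-1}B',\qquad \rho=|\theta|^2,\qquad \kappa(t)=\int_t^T\rho(s)ds,\qquad K=\kappa(0),\qquad \bar x=x_0e^{\int_0^Tr(t)dt}.$$

We assume $K>0$, since otherwise all portfolios have the same mean.

A *capacity* $\Gamma$ is either a finite Borel measure on $(0,T]$ or is *unlimited*, meaning that $\Gamma(s,t]=\infty$ for all $s<t$. In both cases $\Gamma(s,t]=0$ for $s\ge t$. Fix a capacity and a *delay* $h\ge0$.

**Definition 2.1.** An *admissible system* consists of a filtered probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\})$, an $\{\mathcal F_t\}$-Brownian motion $W$, a second filtration $\{\mathcal G_t\}$, and a portfolio $u(\cdot)$ such that:

(i) $\mathcal G_t\subseteq\mathcal F_{(t-h)^+}$ for all $t$.

(ii) If $\pi_t$ is the conditional law of the path $W$ given $\mathcal G_t$, then
$$E[D(\pi_t\|\pi_s)\mid\mathcal G_s]\le\Gamma(s,t]\quad\text{a.s.},\qquad 0\le s<t\le T.\tag{2.2}$$

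(iii) $u(\cdot)$ is $\{\mathcal G_t\}$-predictable and $E\int_0^T|u(t)|^2dt<\infty$.

The filtration $\{\mathcal G_t\}$ is what the investor knows, and the wealth need not be adapted to it. The left side of (2.2) is the mutual information between the market and the new observations, given the observed history. For example, suppose that the investor receives one symbol from an alphabet of size $n$ at each of finitely many fixed dates. Then (2.2) holds with an atom $\log n$ at each date, however the symbols are computed.

**Definition 2.2.** An admissible system is *efficient* if no admissible system has a terminal mean at least as large and a terminal variance at least as small, with one inequality strict. The *efficient frontier* is the set of pairs $(Ex(T),\operatorname{Var}x(T))$ of efficient systems.

Thus the comparison runs over the filtrations as well as the portfolios.

## 3. Construction of an Auxiliary Problem

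For $\gamma\in R$, let problem $A(\gamma)$ be to minimize $E[x(T)-\gamma]^2$ over all admissible systems. Set

$$X(t)=e^{\int_t^Tr(s)ds}x(t)-\gamma,\qquad \alpha(t)=e^{\int_t^Tr(s)ds}\sigma(t)'u(t).$$

Then $\alpha$ ranges over all square integrable $\{\mathcal G_t\}$-predictable processes, and we must minimize $EX(T)^2$ subject to

$$dX(t)=\alpha(t)'\{\theta(t)dt+dW(t)\},\qquad X(0)=X_0=\bar x-\gamma.\tag{3.1}$$

The following form of the embedding needs no convexity of the set of admissible systems.

**Theorem 3.1.** *Let $p_0\in(0,1)$, and suppose that for every $\gamma$ problem $A(\gamma)$ has an optimal system, with value $p_0X_0^2$. Then every admissible system satisfies*

$$\operatorname{Var}x(T)\ge\frac{p_0}{1-p_0}\,(Ex(T)-\bar x)^2.\tag{3.2}$$

*A system has mean $z$ and gives equality if and only if it is optimal for $A(\gamma)$ with $\gamma=\bar x+(z-\bar x)/(1-p_0)$.*

*Proof.* For a system with mean $z$ and this value of $\gamma$,

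$$E[x(T)-\gamma]^2-p_0(\bar x-\gamma)^2=\operatorname{Var}x(T)-\frac{p_0}{1-p_0}(z-\bar x)^2 .$$

It remains to show that an optimal system for $A(\gamma)$ has mean $z$. Multiplying $u$ by a constant preserves admissibility, so optimality gives $E[X(T)(X(T)-X_0)]=0$. Hence $EX(T)=p_0X_0$ if $X_0\ne0$. The same holds if $X_0=0$, because then $X(T)=0$. Therefore $Ex(T)=\gamma+p_0(\bar x-\gamma)=z$. $\square$

## 4. A General Bound on the Estimation Error

Write $\hat X(t)=E[X(t)\mid\mathcal G_t]$ and

$$k(s,t)=e^{-2\Gamma(s+h,\,t]},\qquad 0\le s\le t\le T.$$

The next theorem says that at least the fraction $k(s,t)$ of the variance created at time $s$ is still unresolved at time $t$.

**Theorem 4.1.** *For every admissible system and every $t\in[0,T]$,*

$$\mathcal R(t):=E[X(t)-\hat X(t)]^2-\int_0^tk(s,t)E|\alpha(s)|^2ds\ \ge0.\tag{4.1}$$

For a law $\nu$ on $R$ with finite variance, let $H(\nu)$ be its differential entropy, with $H(\nu)=-\infty$ if it has no density. Its entropy power is $N(\nu)=e^{2H(\nu)}/(2\pi e)$. We use the maximum entropy property of the normal law and the entropy power inequality (see [3]):

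$$N(\nu)\le\operatorname{Var}\nu,\qquad N(\nu*\mathcal N(0,v))\ge N(\nu)+v.\tag{4.2}$$

*Proof.* Let $M(t)=\int_0^t\alpha'dW$. The drift part of $X(t)$ is $\mathcal G_t$-measurable. The increment of $M$ after $(t-h)^+$ is orthogonal to $L^2(\mathcal F_{(t-h)^+})$, which contains $L^2(\mathcal G_t)$. Hence

$$E[X(t)-\hat X(t)]^2=E\operatorname{Var}\big(M((t-h)^+)\mid\mathcal G_t\big)+\int_{(t-h)^+}^tE|\alpha(s)|^2ds.$$

This proves (4.1) if $t\le h$ or if $\Gamma$ is unlimited. Otherwise we must bound the first term. The filtration $\{\mathcal G_{s+h}\}_{s\le t-h}$ satisfies $\mathcal G_{s+h}\subseteq\mathcal F_s$, makes $\alpha$ predictable, and obeys (2.2) with the shifted measure. It is therefore enough to treat $h=0$.

Suppose first that $\alpha=\alpha_j$ on $(s_j,s_{j+1}]$, where $0=s_0<\dots<s_n=t$ and $\alpha_j$ is bounded and $\mathcal G_{s_j}$-measurable. Let $\nu_j$ and $\nu_j^+$ be the conditional laws of $M(s_j)$ and $M(s_{j+1})$ given $\mathcal G_{s_j}$. The next Brownian increment is independent of $\mathcal F_{s_j}$, so (4.2) gives

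$$N(\nu_j^+)\ge N(\nu_j)+|\alpha_j|^2(s_{j+1}-s_j).\tag{4.3}$$

The variable $M(s_{j+1})$ is a linear function of the path $W$ with $\mathcal G_{s_j}$-measurable coefficients. Thus $\nu_j^+$ and $\nu_{j+1}$ are the images of $\pi_{s_j}$ and $\pi_{s_{j+1}}$ under the same map. Relative entropy does not increase under a map, so

$$E[D(\nu_{j+1}\|\nu_j^+)\mid\mathcal G_{s_j}]\le\Gamma(s_j,s_{j+1}].$$

On the event $\{N(\nu_j^+)>0\}$, the law $\nu_j^+$ has a density $f$, and $\log f$ is $\nu_j^+$-integrable. Since $\nu_j^+=E[\nu_{j+1}\mid\mathcal G_{s_j}]$, the function $\log f$ is also a.s. $\nu_{j+1}$-integrable, and

$$D(\nu_{j+1}\|\nu_j^+)=-H(\nu_{j+1})-\int\log f\,d\nu_{j+1}.$$

Taking conditional expectations, we get

$$E[H(\nu_{j+1})\mid\mathcal G_{s_j}]\ge H(\nu_j^+)-\Gamma(s_j,s_{j+1}].$$

Jensen's inequality then yields

$$E[N(\nu_{j+1})\mid\mathcal G_{s_j}]\ge e^{-2\Gamma(s_j,s_{j+1}]}N(\nu_j^+),\tag{4.4}$$

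which holds trivially on $\{N(\nu_j^+)=0\}$. Iterating (4.3) and (4.4), we obtain

$$E\operatorname{Var}(M(t)\mid\mathcal G_t)\ge EN(\nu_n)\ge\sum_{j<n}e^{-2\Gamma(s_j,t]}E|\alpha_j|^2(s_{j+1}-s_j).$$

The function $s\mapsto\Gamma(s,t]$ is monotone, so refining the partition proves (4.1) for simple $\alpha$. Simple processes are dense in the predictable $L^2$ space, and both terms in (4.1) are continuous in $\alpha$ in that space. The general case follows. $\square$

## 5. Solution to the Auxiliary Problem

Theorem 4.1 leads to the following Riccati equation with an integral term:

$$\begin{cases}\dot p(t)=\rho(t)\,p(t)^2/q(t),\qquad p(T)=1,\\[2pt] q(s)=p(s)+\int_s^Tk(s,t)\dot p(t)\,dt.\end{cases}\tag{5.1}$$

**Lemma 5.1.** *Equation (5.1) has a unique positive, nondecreasing, absolutely continuous solution $p$. It satisfies $e^{-\kappa}\le p\le q\le1$ and $1+K\le1/p(0)\le e^K$. If $h=0$, then*

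$$p(t)=\exp\Big(-\int_t^T\frac{\rho(s)}{y(s)}ds\Big),\qquad q=py,\qquad y(t):=1+\int_t^T\rho(s)e^{-2\Gamma(t,s]}ds.\tag{5.2}$$

*Proof.* Any such solution has $p\le q\le1$. Hence $\dot p\le\rho p$ and $p\ge e^{-\kappa}$.

Since $k(s,\cdot)$ is nonincreasing with values in $[0,1]$, there is a probability measure $\lambda_s$ on $[s,T]$ with $\lambda_s((t,T])=k(s,t)$ for a.e. $t\in(s,T)$. Equation (5.1) is then equivalent to

$$\frac1{p(t)}=1+\int_t^T\frac{\rho(s)}{q(s)}ds,\qquad q(s)=\int p\,d\lambda_s.\tag{5.3}$$

Regard (5.3) as a fixed point equation $p=\Phi p$ on the continuous nondecreasing functions with $e^{-\kappa}\le p\le1$. This set is invariant because $q\ge p$ and $1+\int_t^T\rho e^\kappa ds=e^{\kappa(t)}$. Moreover,

$$|\Phi p(t)-\Phi\tilde p(t)|\le e^{2K}\int_t^T\rho(s)\sup_{[s,T]}|p-\tilde p|\,ds.$$

Some power of $\Phi$ is therefore a contraction, which gives existence and uniqueness. The bound $1/p(0)\ge1+K$ follows from $q\le1$.

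Let $h=0$, and define $p$ by (5.2). Then $\dot p\,y=\rho p$, that is,

$$\dot p(t)=\rho(t)p(t)-\dot p(t)\int_t^T\rho(v)k(t,v)dv.$$

Multiply by $k(s,t)$, integrate over $t\in[s,T]$, and use $k(s,t)k(t,v)=k(s,v)$. This gives

$$\int_s^Tk(s,t)\dot p(t)dt=\int_s^T\rho(v)k(s,v)\Big[p(v)-\int_s^v\dot p(t)dt\Big]dv=p(s)(y(s)-1).$$

Hence $q=py$, and (5.1) holds. $\square$

**Theorem 5.1.** *Every admissible system satisfies*

$$EX(T)^2=p(0)X_0^2+\int_0^Tq\,E\Big|\alpha+\frac pq\,\theta\hat X\Big|^2dt+\int_0^T\dot p\,\mathcal R\,dt.\tag{5.4}$$

*In particular, $EX(T)^2\ge p(0)X_0^2$.*

*Proof.* By Itô's formula and the $\mathcal G_t$-measurability of $\alpha(t)$,

$$EX(T)^2-p(0)X_0^2=\int_0^T\big\{\dot p\,EX^2+2p\,E[\hat X\theta'\alpha]+p\,E|\alpha|^2\big\}dt.$$

Insert $EX(t)^2=E\hat X(t)^2+\int_0^tk(s,t)E|\alpha(s)|^2ds+\mathcal R(t)$. By Fubini's theorem the middle term contributes $\int_0^T(q-p)E|\alpha|^2dt$. Since $\dot p=\rho p^2/q$, completing the square gives (5.4). The last assertion follows from Theorem 4.1. $\square$

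It remains to find signals for which both integrals in (5.4) vanish.

**Theorem 5.2.** *For every $X_0$ there is an admissible system with $\mathcal R\equiv0$ and $\alpha=-(p/q)\theta\hat X$ a.e. Hence $A(\gamma)$ has an optimal system, with value $p(0)X_0^2$.*

*Proof.* If $X_0=0$, take $\alpha=0$ and no observations. If $\Gamma$ is unlimited, let $\mathcal G_t$ be generated by $W$ up to time $(t-h)^+$, and solve the linear equation

$$\hat X(t)=X_0+\int_0^t\theta'\alpha\,ds+\int_0^{(t-h)^+}\alpha'dW,\qquad\alpha=-\frac pq\,\theta\hat X.$$

Then $X(t)-\hat X(t)=\int_{(t-h)^+}^t\alpha'dW$, and the assertions follow.

From now on $X_0\neq0$ and $\Gamma$ is finite. We construct the signal first and the market noise afterwards.

*Step 1: a common clock.* For $t\in[0,T+h]$ put $\varphi(t)=t+\Gamma(0,t]$, with no mass beyond $T$, and let $L=\varphi(T+h)$. For $\ell\in[0,L]$ define

$$\tau(\ell)=\inf\{t:\varphi(t)\ge\ell\},\qquad a(\ell)=\ell-\tau(\ell).$$

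Both functions are nondecreasing and Lipschitz, with $\tau(\varphi(t))=t$ and $a(\varphi(t))=\Gamma(0,t]$. Thus $\tau$ measures calendar time and $a$ measures capacity used.

Let $\tilde W$ and $Y$ be independent Brownian motions of dimensions $m$ and $1$, run with the clocks $\tau$ and $a$, respectively. Let $\{\mathcal H_\ell\}$ be their joint filtration, and let $\xi$ be an independent standard normal variable. Set

$$\mathcal G_t=\sigma\{Y(\ell):\ell\le\varphi(t)\}.$$

*Step 2: the portfolio.* Consider the equation

$$\zeta(\ell)=X_0+\int_0^{\tau(\ell)}\theta'\alpha\,dt+\int_0^\ell\sqrt{2\Sigma}\,dY,\tag{5.5}$$

where $\theta$ and $\alpha$ are zero outside $(0,T]$, and

$$\alpha(t)=-\frac{p(t)}{q(t)}\theta(t)\zeta(\varphi(t-)),\qquad \Sigma(\ell)=e^{-2a(\ell)}\int_0^{\tau(\ell)}e^{2\Gamma(0,s]}|\alpha(s-h)|^2ds.$$

The quantity $\sqrt{\Sigma(\ell)}$ is a seminorm of the path $\zeta|_{[0,\ell]}$, bounded by a constant times its supremum norm. The coefficients of (5.5) are therefore nonanticipating and Lipschitz. There is a unique continuous solution, adapted to $Y$, with $E\sup\zeta^2<\infty$. In particular, $\alpha$ is $\{\mathcal G_t\}$-predictable and square integrable.

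Define

$$S=e^{4a}\Sigma,\qquad \tilde M(\ell)=\int_0^\ell e^{2a}\alpha(\tau-h)'d\tilde W-\int_0^\ell\sqrt{2S}\,dY.$$

Since $a=\Gamma(0,\tau]$ holds $d\tau$-a.e., we have

$$dS=e^{4a}|\alpha(\tau-h)|^2d\tau+2S\,da=d\langle\tilde M\rangle.\tag{5.6}$$

Let $t_0=\inf\{t:\int_0^t\rho\,ds>0\}$ and $\ell_0=\varphi(t_0+h)<L$. Then $S=0$ on $[0,\ell_0]$. Also $\zeta(\varphi(t-))\to X_0\ne0$ as $t\downarrow t_0$, so $S>0$ on $(\ell_0,L]$.

*Step 3: the market noise.* For $\ell>\ell_0$ put

$$U(\ell)=\frac{\xi}{\sqrt{S(L)}}-\int_\ell^L\frac{d\tilde M}{S},\qquad\eta(\ell)=\sqrt{S(\ell)}\,U(\ell),$$

and put $U=\eta=0$ on $[0,\ell_0]$. The integral has quadratic variation $1/S(\ell)-1/S(L)$. Its complex stochastic exponential is thus bounded by an $\mathcal H_\ell$-measurable variable. Integrating out $\xi$ first, we get

$$E[e^{ivU(\ell)}\mid\mathcal H_\ell]=e^{-v^2/(2S(\ell))},\qquad v\in R.$$

Consequently,

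$$\eta(\ell)\text{ is standard normal and independent of }\mathcal H_\ell,\qquad\ell>\ell_0.\tag{5.7}$$

Let $\tilde{\mathcal H}_\ell=\mathcal H_\ell\vee\sigma(U(\ell))$. For $\ell_0<\ell_1\le\ell$ this equals $\mathcal H_\ell\vee\sigma(U(\ell_1))$, so these $\sigma$-fields form a filtration.

We use Jacod's enlargement theorem [7] in the following form. Suppose that the conditional law of a variable $\chi$ given $\mathcal H_\ell$ has a positive density $f_\ell(v)$, with $df_\ell(v)=f_\ell(v)b_\ell(v)d\tilde M(\ell)$. Then, for each continuous local martingale $Z$, the process $Z-\int b(\chi)\,d\langle Z,\tilde M\rangle$ is a local martingale for $\mathcal H_\ell\vee\sigma(\chi)$.

Take $\chi=U(\ell_1)$ and $\ell\ge\ell_1$. Its conditional law is normal, with mean $\mu(\ell)=-\int_{\ell_1}^\ell d\tilde M/S$ and variance $1/S(\ell)$. Itô's formula gives $b_\ell(v)=\mu(\ell)-v$, so $b_\ell(\chi)=-U(\ell)$. Hence

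$$d\hat W=d\tilde W+Ue^{2a}\alpha(\tau-h)\,d\tau,\qquad dV=dY-\sqrt2\,\eta\,da\tag{5.8}$$

define orthogonal continuous $\{\tilde{\mathcal H}_\ell\}$-local martingales on $[\ell_1,L]$, with bracket increments $I\,d\tau$ and $da$. By Lévy's theorem their increments are Gaussian and independent of the past. These increments converge in $L^2$ as $\ell_1\downarrow\ell_0$. Taking $(\hat W,V)=(\tilde W,Y)$ on $[0,\ell_0]$, we obtain continuous Gaussian martingales on all of $[0,L]$. Finally set

$$W(t)=\hat W(\varphi(t+h))-\hat W(\varphi(h)),\qquad\mathcal F_t=\tilde{\mathcal H}_{\varphi(t+h)}.$$

Then $W$ is an $\{\mathcal F_t\}$-Brownian motion, and $\mathcal G_t\subseteq\tilde{\mathcal H}_{\varphi(t)}\subseteq\mathcal F_{(t-h)^+}$.

*Step 4: the estimation error.* Let $\varepsilon=\sqrt\Sigma\,\eta=e^{-2a}SU$. On $(\ell_0,L]$ we have $d(SU)=U\,dS+d\tilde M$. By (5.6) and (5.8),

$$d\varepsilon=\alpha(\tau-h)'d\hat W-\sqrt{2\Sigma}\,dY.$$

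Moreover, $E\varepsilon(\ell)^2=E\Sigma(\ell)\to0$ as $\ell\downarrow\ell_0$. Comparing (3.1) with (5.5), we obtain

$$X(t)-\zeta(\varphi(t))=\varepsilon(\varphi(t))+\int_{(t-h)^+}^t\alpha'dW.$$

By (5.7), the first term on the right has conditional mean zero and conditional variance $\Sigma(\varphi(t))$ given $\mathcal G_t$. It is $\mathcal F_{(t-h)^+}$-measurable, while the second term is orthogonal to $L^2(\mathcal F_{(t-h)^+})$. Therefore $\hat X(t)=\zeta(\varphi(t))$ and

$$E[X(t)-\hat X(t)]^2=E\Sigma(\varphi(t))+\int_{(t-h)^+}^tE|\alpha|^2ds=\int_0^tk(s,t)E|\alpha(s)|^2ds.$$

Thus $\mathcal R\equiv0$. Since $\varphi$ has at most countably many jumps, $\alpha=-(p/q)\theta\hat X$ a.e.

*Step 5: the capacity constraint.* Fix $s<t$. Let $J=(\varphi(s),\varphi(t)]$, and let $Y_J$ be the path of increments of $Y$ over $J$, so that $\mathcal G_t=\mathcal G_s\vee\sigma(Y_J)$. Define

$$\frac{dQ}{dP}=\exp\Big(-\int_J\sqrt2\,\eta\,dV-\int_J\eta^2da\Big).$$

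By (5.7) and Jensen's inequality, Novikov's condition holds on every subinterval over which $a$ increases by less than $1/2$. Hence $Q$ is a probability measure, equal to $P$ on $\tilde{\mathcal H}_{\varphi(s)}$.

Under $Q$, Girsanov's theorem shows that $Y_J$ and the increments of $\hat W$ after $\varphi(s)$ are Gaussian, independent of each other and of $\tilde{\mathcal H}_{\varphi(s)}$. The law of the latter increments is unchanged. The conditional $Q$-law of $(W,Y_J)$ given $\mathcal G_s$ is therefore $\pi_s\otimes\nu$ for a fixed law $\nu$. The chain rule for relative entropy and its monotonicity under maps now give

$$\begin{aligned}E[D(\pi_t\|\pi_s)\mid\mathcal G_s]&\le D\big(P_{(W,Y_J)\mid\mathcal G_s}\,\big\|\,\pi_s\otimes\nu\big)\\ &\le E\Big[\log\frac{dP}{dQ}\,\Big|\,\mathcal G_s\Big]=E\Big[\int_J\eta^2da\,\Big|\,\mathcal G_s\Big]\le\Gamma(s,t].\end{aligned}$$

The last step uses (5.7). The system is thus admissible, and it is optimal by (5.4). $\square$

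By (5.8), the optimal signal is $dY=\sqrt2\,\eta\,da+dV$. This is a white Gaussian channel with feedback, whose input is the standardized error in the investor's estimate of the trading gains. One scalar signal suffices for any number of stocks.

## 6. Efficient Frontier

Put $\Xi=1/p(0)$, so that $1+K\le\Xi\le e^K$. Theorems 5.1 and 5.2 verify the hypothesis of Theorem 3.1 with $p_0=1/\Xi$. By (5.4), every optimal system has $\alpha=-(p/q)\theta\hat X$. Returning to the original variables, we arrive at the main result.

**Theorem 6.1.** *Under the assumptions of Section 2, for every capacity $\Gamma$ and delay $h\ge0$, the efficient frontier exists and is*

$$\operatorname{Var}x(T)=\frac{\big(Ex(T)-x_0e^{\int_0^Tr(t)dt}\big)^2}{\Xi-1},\qquad Ex(T)\ge x_0e^{\int_0^Tr(t)dt},\tag{6.1}$$

*where $\Xi=1/p(0)$ and $p$ solves (5.1). No admissible system has a variance below the right side of (6.1). Every efficient system with mean $z$ uses, almost everywhere, the portfolio*

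$$u(t)=\frac{p(t)}{q(t)}[\sigma(t)\sigma(t)']^{-1}B(t)'\Big(\gamma e^{-\int_t^Tr(s)ds}-E[x(t)\mid\mathcal G_t]\Big),\tag{6.2}$$

*where $\gamma=\bar x+\Xi(z-\bar x)/(\Xi-1)$. If $h=0$, then $p/q=1/y$ and*

$$\Xi=\exp\int_0^T\frac{\rho(t)\,dt}{1+\int_t^T\rho(s)e^{-2\Gamma(t,s]}ds}.\tag{6.3}$$

The rule (6.2) differs from that of [27] in two ways: the wealth is replaced by its estimate, and the position is reduced by the factor $p/q\le1$. The slope of the capital market line is $\sqrt{\Xi-1}$.

Let $h=0$. Unlimited capacity gives $\Xi=e^K$, which is (1.1), and zero capacity gives $\Xi=1+K$. If $\Gamma$ consists of atoms at the points of a partition $0=t_0<t_1<\dots<t_n=T$ other than $0$, and their masses tend to infinity, then $\Xi$ tends to $\prod_j(1+\int_{t_{j-1}}^{t_j}\rho\,dt)$. This is the product form of the multiperiod theory [13]. For constant $\rho$ and $\Gamma(dt)=c\,dt$ with $c>0$, integration gives

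$$\Xi=\Big(\frac{(2c+\rho)e^{2cT}-\rho}{2c}\Big)^{\rho/(2c+\rho)},\qquad \lim_{T\to\infty}\frac{\log\Xi}{T}=\Big(\frac1\rho+\frac1{2c}\Big)^{-1}.$$

For a pure delay, with unlimited capacity, $w=1/p$ solves $w(t)=1+\int_t^T\rho(s)w(s+h)ds$, where $w=1$ after $T$. For constant $\rho$, iteration gives

$$\Xi=1+\sum_{n\ge1}\frac{\rho^n\,[(T-(n-1)h)^+]^n}{n!}$$

for every $T$. This boundary case is close to [12] and [26], except that here the positions on $[0,h]$ are optimized rather than prescribed.

Formula (6.3) also tells us when a given amount of information should be acquired.

**Theorem 6.2.** *Let $h=0$ and $0\le C<\infty$, and put $\beta=\sqrt{(1+C)^2+K}-(1+C)$. Among all deterministic capacities with $\Gamma(0,T]\le C$, the largest value of $\Xi$ is*

$$\Xi_C=(1+\beta)^2\exp\frac{2C\beta}{1+\beta}.\tag{6.4}$$

*It is attained by*

$$\Gamma(dt)=\frac{\rho(t)}{2\beta}\,1_{\{\beta<\kappa(t)<(1+2C)\beta\}}\,dt.\tag{6.5}$$

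*Proof.* Let $\lambda=1/(1+\beta)$ and $\psi(v)=\log(1+v)-\lambda^2v$. For $v\ge0$, elementary maximization gives

$$\psi(v)\le\lambda^2-1-2\log\lambda,\qquad v\psi'(v)\le(1-\lambda)^2.$$

The function $g=y-1$ is right continuous and of bounded variation, with $g(T)=0$. Its continuous part satisfies $dg=-\rho\,dt+2g\,d\Gamma^c$, where $\Gamma^c$ is the nonatomic part of $\Gamma$. At an atom of mass $b$, it is multiplied by $e^{2b}$. The corresponding jump of $\psi(g)$ is at most $2b(1-\lambda)^2$, because the derivative of $b\mapsto\psi(e^{2b}v)$ is at most $2(1-\lambda)^2$. The chain rule therefore yields

$$0=\psi(g(T))\le\psi(g(0))-\int_0^T\rho\,\psi'(g)\,dt+2C(1-\lambda)^2.$$

Hence

$$\log\Xi=\lambda^2K+\int_0^T\rho\,\psi'(g)\,dt\le\lambda^2(1+K)-1-2\log\lambda+2C(1-\lambda)^2.$$

Since $1+K=(1+\beta)^2+2C\beta$, the right side equals $\log\Xi_C$.

The same identity shows that $(1+2C)\beta<K$, so (6.5) has mass $C$. For this measure, $g=\kappa$ when $\kappa\le\beta$, $g=\beta$ when $\beta\le\kappa\le(1+2C)\beta$, and $g=\kappa-2C\beta$ otherwise. Thus

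$$\log\Xi=\log(1+K-2C\beta)+\frac{2C\beta}{1+\beta}=\log\Xi_C.\qquad\square$$

The schedule (6.5) uses no capacity at the start, when there is little to learn, or near the end, when there is little time to react. By (6.4), $\Xi_C\le e^{2C}(1+K)$, and the ratio of the two sides tends to one as $K\to\infty$. So $n$ bits multiply $\sqrt\Xi$ by at most $2^n$, and this factor is approached over long horizons. This resembles Kelly's interpretation of the information rate [10], although our signals say nothing about future returns.

As an example, take the market of [27], where $\rho=0.16$, over a horizon of ten years. Formula (6.4) gives the following slopes.

| Total capacity | 0 | 1 bit | 10 bits | Unlimited |
|---|---|---|---|---|
| $\sqrt{\Xi-1}$ | 1.26 | 1.43 | 1.81 | 1.99 |

A capacity of ten bits, used optimally, recovers about three quarters of the increase in slope that continuous observation provides.

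## 7. Concluding Remarks

We have determined the mean-variance frontier when the signals are optimized together with the portfolio under a deterministic capacity. In [27] the diffusion term creates an implicit running cost $p|\alpha|^2$. Limited information raises it to $q|\alpha|^2$, and the difference is the cost of risk whose outcome the investor will not learn in time.

The results have definite limits. The market coefficients are deterministic and the positions are unconstrained, so the extensions in [2], [4], [14], and [15] are not contained in ours. The lower bound applies to finite-alphabet signals, but our attaining signal is Gaussian and uses feedback; we do not claim that a finite alphabet attains it. Finally, (2.2) is required after every history. If it holds only on average, or if the budget may be rescheduled in response to the observations, capacity can be moved to the histories with large estimation errors. Theorem 4.1 does not cover those problems.
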